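\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\algo}{\texttt{SCORE}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\fF}{\mathfrak F}
\newcommand{\ind}{\mathbf 1}
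\newcommand{\SubOpt}{\mathrm{SubOpt}}

\begin{document}
\title{Strategic Decision-Making with Persistent Private Types:\\ When Is Provably Efficient RL Possible?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a strategic MDP, a principal learns by interacting with myopic agents whose types are private. Existing guarantees for this model need a fresh type at every step. We allow arbitrary dependence among the types over time, and we determine exactly when efficient learning remains possible. Each action of the principal defines a channel from the type to the response. For any fixed finite family of such channels, polynomially many episodes suffice if and only if every state offers an action whose channel is \emph{less noisy}, in the sense of K\"orner and Marton, than all the others. In that case our algorithm learns unknown transitions and confounded rewards at rate $1/\sqrt K$ from $K$ episodes. It competes with any finite class of history-dependent policies and needs no ill-posedness condition or model of the population. In every other case, $\exp(\Omega(H/\log H))$ episodes are necessary at horizon $H$, even when rewards and transitions are known. The criterion is strictly weaker than Blackwell dominance. We also prove an offline dichotomy: with known rewards and transitions, logs of a dominant action evaluate every policy without coverage, whereas logs that randomize over a non-dominant action are subject to the same lower bound.
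\end{abstract}

\section{Introduction}
Yu, Yang and Fan \cite{yu} introduced the strategic MDP as a model of sequential decisions under information asymmetry. At each step a principal acts and an agent best-responds. The agent's private type affects the response, the reward and the next state, so the principal's data are confounded. Their main observation is that the current state and action form an instrumental variable. This leads to an offline algorithm whose error is governed by a coverage coefficient and an ill-posedness coefficient. Hu et al.\ \cite{hu} later gave an online algorithm.

Both works draw an independent type at every step. Many principal--agent relationships do not have this property. An employer keeps the same worker and a lender keeps the same borrower, and what is private about them changes slowly. When types persist, the state is itself confounded and the instrument is lost. The population also becomes a distribution over exponentially many type sequences, which cannot be estimated from polynomially many episodes. We ask which forms of information asymmetry still permit efficient learning.

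Contract theory suggests an answer. It compares monitoring technologies by Blackwell's order \cite{blackwell,gh}. If the response to one action can be garbled into the response to any other, then the principal can play that action and simulate the rest. One might expect learning to fail whenever such a simulation is impossible.

We show that the boundary lies elsewhere, at the \emph{less noisy} order from the theory of broadcast channels \cite{km}. For example, let the type be binary and give the principal two actions. An audit reveals the type, but is inconclusive with probability $e$. A report is always available, but is wrong with probability $p<1/2$. Audits can simulate reports only if $e\le 2p$. Learning is nevertheless polynomial for all $e\le4p(1-p)$. For $4p(1-p)<e<1$, it takes $\exp(\Omega(H/\log H))$ episodes.

\subsection*{Main Contributions}
Our main result, Theorem \ref{thm:main}, classifies every finite family of response channels as polynomially learnable or nearly exponentially hard. It has three components.

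First, we show that a less noisy signal supports unbiased evaluation of every history-dependent policy with variance at most $H^2$, whatever the dependence among types (Theorem \ref{thm:off}). Second, we use this to build \algo{} (\underline{sc}reening with \underline{o}ptimism and \underline{re}plicas). It handles unknown responses, rewards and transitions, including transitions that are confounded non-additively (Theorem \ref{thm:on}). Third, we prove that \emph{any} failure of the criterion lets a population hide the best policy from every adaptive learner.

Two further results mark the limits of the approach. Theorem \ref{thm:logs} shows that randomized logging, which supplies the instruments when types are fresh, can destroy learnability when they persist. Proposition \ref{prop:label} shows that the principal must know how to read the dominant signal: unknown additive dynamics can make even a perfect audit useless. All our results concern finite spaces and sample complexity. We make no claim of computational efficiency.

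\subsection{Related Work}
{\noindent\bf Learning with strategic agents.} The use of a decision rule as an instrument goes back to strategic regression \cite{harris}. The closest works to ours are \cite{yu,hu}. They treat large state spaces and transfer to a known target population, under independent types and bounded ill-posedness. We learn for the unknown population that generates the data, and we drop both of these assumptions.

{\noindent\bf RL with hidden contexts.} Our model is a latent MDP with one context for each type sequence. For general latent MDPs, both the lower bound \cite{kwon21} and the upper bound \cite{kwon24} are exponential in the number of contexts. Guarantees for revealing or hindsight-observable POMDPs \cite{liu,lee} are polynomial in the number of latent states, which is exponential in $H$ here. Work on exogenous inputs typically assumes known dynamics, with inputs that are either observed \cite{sinclair} or independent over time or Markov \cite{wan}. Nonstochastic control permits arbitrary disturbances in linear systems \cite{hazan}. None of these results classifies observation channels. Our value estimators are future-dependent value functions in the sense of \cite{uehara}. Our elimination scheme and its potential argument follow \cite{jiang,sun}.

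{\noindent\bf Comparison of channels.} The less noisy order is due to K\"orner and Marton \cite{km}, and its $\chi^2$ form to Makur and Polyanskiy \cite{mp}. Lemma \ref{lem:rep} is a dual version of the latter. Comparing experiments through variances is a classical idea \cite{torgersen}, and the duality between $\chi^2$ and linear estimators is developed in \cite{pw}. Failure of the order is equivalent to positive secrecy capacity \cite{ck}. Our learner, unlike an eavesdropper, may choose any channel and may do so adaptively. The lower bound therefore borrows from oblivious transfer \cite{crepeau} and privacy amplification \cite{bbcm}.

\subsection{Notation}
Write $[n]=\{1,\dots,n\}$ and $x_{h:H}=(x_h,\dots,x_H)$. A channel $F$ assigns a law $F(\cdot\mid i)$ on a finite set to each input $i\in\cI$. We discard outputs that have probability zero under every input. Put $(Fv)(y)=\sum_iF(y\mid i)v(i)$ and $(F^\top f)(i)=\sum_yF(y\mid i)f(y)$. Squares of vectors and inequalities between vectors are entrywise. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides logarithms of $H,d,1/\epsilon$ and $1/\delta$.

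\subsection{Roadmap}
After the background in \S\ref{sec:pre}, we define the model in \S\ref{sec:model} and the algorithm in \S\ref{sec:alg}. The theorems are in \S\ref{sec:theory}, the examples in \S\ref{sec:app}, and the proofs in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{The Less Noisy Order}
\begin{definition}
Let $\Lambda$ and $F$ be channels on $\cI$. We say that $\Lambda$ is \emph{less noisy} than $F$, written $\Lambda\succeq F$, if
\[
I(x;u)\ge I(x;y)
\]
for every finitely supported law of $(x,i)$. Here $u\sim\Lambda(\cdot\mid i)$ and $y\sim F(\cdot\mid i)$ given $(x,i)$, and $I$ is mutual information.
\end{definition}
The relation is transitive. If $F$ is a garbling of $\Lambda$, then $\Lambda\succeq F$ by data processing. We will also use the quadratic form
\[
\cQ_F(p,v)=\sum_y\frac{(Fv)(y)^2}{(Fp)(y)},\qquad p\in(0,\infty)^{\cI},\quad v\in\RR^{\cI}.
\]

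\subsection{Median of Means}
Suppose a random variable has mean in $[0,H]$ and second moment at most $4H^2$. From $n$ independent copies, the median-of-means estimator, clipped to $[0,H]$, has error
\begin{equation}\label{eq:mom}
\lesssim H\sqrt{\log(2/\delta)/n}
\end{equation}
with probability at least $1-\delta$ \cite[Theorem 2]{lm}.

\section{Problem Setting}\label{sec:model}
\subsection{Model Formulation}
The sets of states $\cS$, actions $\cA$, types $\cI$ and responses $\cO$ are finite, with $|\cA|\ge2$. The initial state $s_1$ is fixed.

\begin{definition}[Strategic MDP with persistent types]
Before each episode, hidden types and reward shocks $(i_h,g_h)_{h\in[H]}$ are drawn from a \emph{population} $P$. We require only that $\EE g_h=0$ and $\EE g_h^2\le1$. Step $h$ proceeds as follows.
\begin{itemize}
\item The principal chooses an action $a_h$.
\item The agent takes a private action that maximizes its immediate utility given $(s_h,a_h,i_h)$. This produces the feedback $y_h=(o_h,s_{h+1})$. Given the past and all types and shocks, $y_h$ has law $M_h^*(\cdot\mid s_h,a_h,i_h)$.
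\item The principal observes $y_h$ and the reward $r_h=R_h^*(s_h,a_h,y_h)+g_h$, where $R_h^*\in[0,1]$.
\end{itemize}
We call $m^*=(M_h^*,R_h^*)_{h\in[H]}$ the \emph{mechanism}.
\end{definition}
The agent's utility enters only through $M_h^*$. The setting of \cite{yu,hu} corresponds to a population that is a product over $h$.

\subsection{Data Collection}
The draws from $P$ are independent across episodes. An online learner chooses its actions using everything it has seen. An offline learner receives $K$ episodes from a fixed logging policy. Neither learner knows $P$.

\subsection{Evaluation}
A policy $\pi$ maps each history $\tau_h=(s_1,a_1,y_1,\dots,a_{h-1},y_{h-1})$ to a law on $\cA$. Its value is $J(\pi)=\EE_\pi\sum_hr_h$. For a finite benchmark class $\Pi$, let
\[
\SubOpt(\hat\pi)=\max_{\pi\in\Pi}J(\pi)-J(\hat\pi).
\]
The output $\hat\pi$ need not belong to $\Pi$. For the class of deterministic Markov policies, $\log|\Pi|=H|\cS|\log|\cA|$.

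\section{The \algo{} Algorithm}\label{sec:alg}
\subsection{Why Is Persistence Challenging?}
Ignore the normalization of rewards for a moment. Let $i$ and $a_1$ be independent uniform signs, and put $s_2=a_1+i$ and $r_2=-s_2+3i$. Then $\EE[r_2\mid s_2]=s_2/2$. A method that uses the state as an instrument gets the sign of its effect wrong, and so chooses the worse first action.

A natural repair is to invert the response channel at each step and evaluate policies on the reconstructed types. But the types are dependent, so all $H$ inversions must be done jointly. Each one can multiply the second moment by a constant. We need to understand when this constant can be exactly one.

\subsection{Ideas for Addressing These Challenges}
\subsubsection{Replicas}
A function $\psi$ of the output of $\Lambda$ is a \emph{replica} of a function $f$ of the output of $F$ if
\begin{equation}\label{eq:rep}
\Lambda^\top\psi=F^\top f\qquad\text{and}\qquad\Lambda^\top\psi^2\le F^\top f^2 .
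\end{equation}
Thus, under every type, $\psi$ has the same mean as $f$ and no larger variance. Its range may be larger than that of $f$.

\begin{lemma}\label{lem:rep}
The following are equivalent: \textup{(a)} $\Lambda\succeq F$; \textup{(b)} $\cQ_\Lambda(p,v)\ge\cQ_F(p,v)$ for all $p,v$; \textup{(c)} every $f$ has a replica.
\end{lemma}

\begin{assumption}[Screening]\label{ass}
For each $h$, the principal knows a channel $\Lambda_h$. For each state $s$, it also knows an action $a_h^\circ(s)$ and a map $\phi_{h,s}$, such that the following hold.
\begin{itemize}
\item[(i)] If $y\sim M_h^*(\cdot\mid s,a^\circ_h(s),i)$, then the \emph{signal} $u=\phi_{h,s}(y)$ has law $\Lambda_h(\cdot\mid i)$.
\item[(ii)] $\Lambda_h\succeq M_h^*(\cdot\mid s,a,\cdot)$ for every $(s,a)$.
\end{itemize}
\end{assumption}

To \emph{screen} is to play $a_h^\circ(s_h)$ and record the signal $u_h$. Let $\cM_h$ be a known set of candidates $\mu=(M,R)$ that satisfy (ii) and $R\in[0,1]$. We require it to contain $m_h^*=(M_h^*,R_h^*)$, and we put $\cM=\prod_h\cM_h$. Associate with each candidate the vector
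\[
\vartheta(\mu)=(M,\bar R),\qquad \bar R(s,a,i)=\sum_yM(y\mid s,a,i)R(s,a,y).
\]
Let $d$ be the largest dimension of the linear span of $\vartheta(\cM_h)$ over $h\in[H]$. One may always take all admissible candidates, in which case
\begin{equation}\label{eq:d}
d\le|\cS||\cA||\cI|\,(|\cO||\cS|+1).
\end{equation}

\subsubsection{A Bellman Recursion on Signals}
Fix $m=(M_h,R_h)_h\in\cM$ and a policy $\pi$. If the types were observed, we could compute the value by setting $V_{H+1}=0$ and
\begin{equation}\label{eq:V}
V_h(\tau_h;i_{h:H})=\sum_{a,y}\pi(a\mid\tau_h)M_h(y\mid s_h,a,i_h)\big[R_h(s_h,a,y)+V_{h+1}(\tau_h,a,y;i_{h+1:H})\big].
\end{equation}
Let $\mathrm{Rep}_{h,s,a}[f]$ be a fixed choice of replica for the pair $\Lambda_h\succeq M_h(\cdot\mid s,a,\cdot)$. We replace the expectation over $y$ by this operator. Set $\psi_{H+1}=0$ and
\begin{equation}\label{eq:psi}
\psi_h(\tau_h;u_{h:H})=\sum_a\pi(a\mid\tau_h)\,\mathrm{Rep}_{h,s_h,a}\big[R_h(s_h,a,\cdot)+\psi_{h+1}(\tau_h,a,\cdot\,;u_{h+1:H})\big](u_h).
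\end{equation}
The population does not appear in this recursion.

For $0\le h\le H$, let $J_h(\pi,m)\in[0,H]$ be the value of $\pi$ under the true population when the first $h$ steps follow $m^*$ and the rest follow $m$. In particular, $J_H(\pi,m)=J_0(\pi,m^*)=J(\pi)$. A \emph{$(\pi,h)$-episode} follows $\pi$ for $h$ steps and screens afterwards.

\begin{lemma}\label{lem:hybrid}
Under Assumption \ref{ass}, in a $(\pi,h)$-episode the statistic
\[
Y=\sum_{l\le h}r_l+\psi_{h+1}(\tau_{h+1};u_{h+1:H})
\]
satisfies $\EE Y=J_h(\pi,m)$ and $\EE Y^2\le(H+h)^2$.
\end{lemma}

\subsubsection{The Switching Time as an Instrument}
The time at which screening starts is chosen before the types are drawn, so it is exogenous. Moving it by one step isolates one step of the mechanism. Let $m[h\to\mu]$ denote $m$ with its $h$th component replaced by $\mu$. For every $\pi$ and $m$, the true component $\mu=m_h^*$ solves the moment equation
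\begin{equation}\label{eq:moment}
J_{h-1}(\pi,m[h\to\mu])-J_h(\pi,m)=0 .
\end{equation}
This holds even if the other components of $m$ are wrong. Both terms can be estimated by Lemma \ref{lem:hybrid}.

\subsection{Putting the Pieces Together}
Given $\epsilon\in(0,1]$, put $\Delta=\epsilon/(4H)$. Let $N$ be the least positive integer with
\begin{equation}\label{eq:N}
2^N>(1+2NdH^2/\Delta^2)^d,
\end{equation}
so that $N=\widetilde O(d)$. Put $\alpha=\Delta/(4\sqrt{2N})$. Each estimate below uses enough episodes to have accuracy $\alpha$; the sample sizes are given in Appendix \ref{app:upper}.
\begin{enumerate}
\item From episodes that screen throughout, compute $\hat J_0(\pi,m)$ for all $\pi\in\Pi$ and $m\in\cM$. Set $\cC_h=\cM_h$.
\item For $t=1,\dots,HN$:
\begin{enumerate}
\item Choose $(\pi^t,m^t)$ to maximize $\hat J_0$ over $\Pi\times\prod_h\cC_h$.
\item For each $h\in[H]$, collect fresh $(\pi^t,h)$-episodes.
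\item If $\hat J_H(\pi^t,m^t)\ge\hat J_0(\pi^t,m^t)-\epsilon/2$, return $\pi^t$.
\item Otherwise, for each $h$, delete from $\cC_h$ every $\mu$ with
\[
\big|\hat J_{h-1}(\pi^t,m^t[h\to\mu])-\hat J_h(\pi^t,m^t)\big|>2\alpha.
\]
\end{enumerate}
\end{enumerate}
If some $\cC_h$ becomes empty or the loop ends, return any policy.

\section{Theoretical Results}\label{sec:theory}
\subsection{Upper Bounds}
We begin with a known mechanism.

\begin{theorem}\label{thm:off}
Suppose that Assumption \ref{ass} holds and $m^*$ is known. From $K$ episodes that screen throughout, one can compute estimates such that, for every population, with probability at least $1-\delta$,
\[
\max_{\pi\in\Pi}|\hat J(\pi)-J(\pi)|\lesssim H\sqrt{\frac{\log(2|\Pi|/\delta)}{K}}.
\]
The same bound holds for the suboptimality of a maximizer of $\hat J$.
\end{theorem}

This is the bound that Hoeffding's inequality would give if the types were observed. It has no dependence on the sizes of the spaces or on the conditioning of $\Lambda_h$. It also needs no coverage, since the log contains only one action per state. In the planning stage of \cite{yu}, the law of the target population's types is an input. Under Assumption \ref{ass}, screening signals from that population can take its place.

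\begin{theorem}\label{thm:on}
Suppose that Assumption \ref{ass} holds and $m^*$ is unknown. For every population, with probability at least $1-\delta$, \algo{} returns $\hat\pi$ with $\SubOpt(\hat\pi)\le\epsilon$. The number of episodes it uses is
\[
\widetilde O\bigg(\frac{H^6d^3+H^4d\log|\Pi|}{\epsilon^2}\bigg).
\]
\end{theorem}

The mechanism need not be identifiable, and there is no ill-posedness coefficient.

\begin{remark}
Suppose the law of $i_{1:H}$ lies in a known class with an $(\epsilon/H)$-net of size $N_P$ in total variation. Let $\Pi$ contain an optimal policy for each combination of a point of this net with a point of a fine net of $\cM$. Then $\log|\Pi|\le\log N_P+\widetilde O(Hd)$, and the output is $O(\epsilon)$-optimal among \emph{all} history-dependent policies.
\end{remark}

\subsection{The Dichotomy}
Fix $\cI,\cO$ and $\cA$. A \emph{profile} is a list $(F_a)_{a\in\cA}$ of channels from types to responses. Let $\fF$ be a finite set of profiles. An \emph{$\fF$-model} assigns a known profile from $\fF$ to each pair $(h,s)$. The response is drawn from that profile, and the next state from a kernel $T_h(\cdot\mid s_h,a_h,o_h)$. The state space, horizon, kernels, rewards and population are arbitrary.

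\begin{definition}
A channel appearing in $\fF$ is \emph{dominant} if it is less noisy than every channel appearing in $\fF$. The family $\fF$ is \emph{screenable} if each of its profiles contains a dominant channel.
\end{definition}

If responses do not depend on the state, this says that one action is less noisy than all the others.

\begin{theorem}\label{thm:main}
Let $\fF$ be any finite set of profiles. The constants below may depend on $\fF$.
\begin{itemize}
\item[\textup{(a)}] Suppose $\fF$ is screenable. In every $\fF$-model with unknown kernels, rewards and population, \algo{} achieves $\SubOpt\le\epsilon$ with probability at least $1-\delta$ using
\[
\widetilde O\big((H^6|\cS|^6+H^4|\cS|^2\log|\Pi|)/\epsilon^2\big)\quad\text{episodes}.
\]
\item[\textup{(b)}] Suppose $\fF$ is not screenable. There are $c,C>0$ such that, for every large $H$, some known mechanism with $|\cS|\le H^C$ has the following property. Every online learner that uses at most $\exp(cH/\log H)$ episodes has $\EE\,\SubOpt\ge1/4$ for some population. Here $\Pi$ is the class of deterministic Markov policies.
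\end{itemize}
\end{theorem}

Uniform actions and importance sampling always succeed with $O(|\cA|^HH^2\epsilon^{-2}\log(2|\Pi|/\delta))$ episodes. So the exponent in (b) is optimal up to the factor $\log H$.

\begin{remark}[Unknown channels]
For a single profile on fixed alphabets, polynomial learnability does not require knowing the channels. Let $K$ be the budget in (a), and take a $\delta/(HK)$-net of the screenable profiles in total variation. The net has polynomial size. Run \algo{} once for each net point, and select among the outputs by direct simulation in the environment. For the nearest net point, the data of the whole run are within total variation $\delta$ of a correctly specified run, and all values differ by at most $H\delta/K\le\epsilon$.
\end{remark}

The same order decides which offline datasets are useful.

\begin{theorem}\label{thm:logs}
Let $\fF$ consist of one profile and let the mechanism be known. Suppose that logged actions are drawn independently from a fixed law $\rho$ on $\cA$.
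\begin{itemize}
\item[\textup{(a)}] If every action in the support of $\rho$ is dominant, then the bound of Theorem \ref{thm:off} holds.
\item[\textup{(b)}] Otherwise, the conclusion of Theorem \ref{thm:main}\textup{(b)} holds for offline learners, with constants that also depend on $\rho$. If $\rho$ has full support, then in these instances the probability of each $(s_h,a_h,o_h)$ under any policy is at most $H^C$ times its probability in the log.
\end{itemize}
\end{theorem}

Thus coverage of the kind used in \cite{yu} is neither necessary nor sufficient once types persist.

\subsection{The Signal Must Be Readable}
Assumption \ref{ass}(i) requires known maps $\phi_{h,s}$. This cannot be dropped, even for additive transitions of the form studied in \cite{yu}.

\begin{proposition}\label{prop:label}
For each $n\ge2$, there is a family of models with $H=5n+1$, two actions, known rewards, and spaces of size $n^{O(1)}$, with the following properties.
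\begin{itemize}
\item The type is a pair $(\iota_h,\xi_h)$, and $s_{h+1}=G_h(s_h,a_h,o_h)+\xi_h$ in a finite vector space.
\item Action $1$ always gives $o_h=\iota_h$. Hence, given $G$, its feedback determines the type.
\item If $G$ is unknown, every learner with at most $2^n/6-1$ episodes has $\EE\,\SubOpt\ge1/2$ against deterministic Markov policies in some model of the family.
\end{itemize}
\end{proposition}

\section{Applications}\label{sec:app}
\subsection{Strategic Regression}
Suppose best responses are deterministic, say $o=f_a(i)$. Then $F_a\succeq F_b$ exactly when $f_a$ separates every pair of types that $f_b$ separates. Indeed, in that case $f_b$ is a function of $f_a$. Otherwise, let $x=i$ be uniform on a pair that only $f_b$ separates.

In strategic regression \cite{harris}, the type is $(z,W)$ and the response to a rule $a$ is $z+WW^\top a$. Take finite sets of types and rules. By Theorem \ref{thm:main}, learning from a returning agent is polynomial exactly when one rule makes every distinction that any rule makes.

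Suppose further that one rule separates all types. We may then name each type by its response to that rule, so that $\Lambda_h$ is the identity. The identity dominates every channel. Theorem \ref{thm:on} therefore applies however the type affects the transitions, and with no knowledge of the responses to other rules.

\subsection{Noncompliance in Recommendation Systems}
The principal recommends $a\in\{0,1\}$ and observes the agent's choice. The agent is a never-taker, a complier or an always-taker. Action $0$ pools compliers with never-takers, and action $1$ pools them with always-takers. Neither action is dominant. So this standard model, an application of \cite{yu} under fresh types, requires $\exp(\Omega(H/\log H))$ episodes in the worst case under persistent types.

\subsection{Audits and Reports}
Let $i\in\{-1,1\}$, $0\le e<1$ and $0<p<1/2$. An audit returns $u=i$ with probability $1-e$, and $u=0$ otherwise. A report returns $y=i$ with probability $1-p$, and $y=-i$ otherwise. The ordering of these channels is known \cite{nair}, and it is easy to recover from Lemma \ref{lem:rep}.

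If $(1-2p)^2\le1-e$, then $f(y)=c_0+c_1y$ has the replica
\[
\psi(u)=c_0+c_1\frac{1-2p}{1-e}\,u ,
\]
so the audit is dominant. Otherwise, condition (b) of the lemma fails at the uniform prior with $v=(1,-1)$. The report is never dominant: as the prior degenerates, its form $\cQ$ stays bounded while that of the audit diverges. Hence learning is polynomial if and only if $e\le4p(1-p)$.

\section{Conclusion}
With persistent private types, efficient learning is possible exactly when the principal can always obtain a signal that is less noisy than all its alternatives. Several questions remain. We have not optimized the polynomial in Theorem \ref{thm:on}, and we do not know whether the factor $\log H$ in the lower bound is needed. Proposition \ref{prop:label} shows that a different classification is required when the signal can only be read through unknown dynamics. Finally, forward-looking agents would make the channels depend on the principal's future policy.

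\appendix
\section{Proof of Results in \S\ref{sec:alg}}
\subsection{Proof of Lemma \ref{lem:rep}}
The equivalence of (a) and (b) is from \cite{mp}; we include the argument. If $p$ is a probability vector and $\sum_iv(i)=0$, then $\cQ_F(p,v+cp)=\cQ_F(p,v)+c^2$. Together with homogeneity, this shows that it suffices to check (b) for such $p$ and $v$.

\emph{(a) implies (b).} Let $x$ be a uniform sign, and let $i\sim p+txv$ given $x$. In natural units, $I(x;y)=t^2\cQ_F(p,v)/2+o(t^2)$ as $t\to0$. The same expansion holds for $\Lambda$.

\emph{(b) implies (a).} Let $p$ be the law of $i$ and $p_x$ its law given $x$. By continuity of mutual information, we may assume $p>0$. Taylor's formula gives
\[
I(x;y)=\EE_x\,\mathrm{KL}(Fp_x\,\|\,Fp)=\EE_x\int_0^1(1-t)\,\cQ_F\big(p+t(p_x-p),\,p_x-p\big)\,dt .
\]
Now compare with the same formula for $\Lambda$.

\emph{(b) implies (c).} Fix $f$ and $p>0$. By Cauchy--Schwarz and (b),
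\[
\langle Fv,f\rangle^2\le\cQ_\Lambda(p,v)\,\langle Fp,f^2\rangle\qquad\text{for all }v .
\]
So $\Lambda v\mapsto\langle Fv,f\rangle$ is a well-defined linear functional. Its squared norm is at most $\langle Fp,f^2\rangle$ for the inner product with weights $1/(\Lambda p)(u)$. The Riesz representation theorem gives $\psi$ with
\begin{equation}\label{eq:riesz}
\Lambda^\top\psi=F^\top f,\qquad\langle p,\Lambda^\top\psi^2\rangle\le\langle p,F^\top f^2\rangle .
\end{equation}
It remains to find one $\psi$ that works for all $p$. Consider
\[
\mathcal K=\{z\in\RR^{\cI}: z\ge\Lambda^\top\psi^2\text{ for some $\psi$ with }\Lambda^\top\psi=F^\top f\}.
\]
This set is nonempty, convex and upward closed. It is also closed, because a bound on $\Lambda^\top\psi^2$ bounds $\psi$. If $F^\top f^2\notin\mathcal K$, separation gives $p\ge0$ with $\inf_{z\in\mathcal K}\langle p,z\rangle>\langle p,F^\top f^2\rangle$. The elements of $\mathcal K$ are nonnegative, so this inequality survives adding a small positive constant to each entry of $p$. That contradicts \eqref{eq:riesz}.

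\emph{(c) implies (b).} Let $\psi$ be a replica of $f=Fv/Fp$. Then
\[
\cQ_F(p,v)=\langle\Lambda v,\psi\rangle\le\sqrt{\cQ_\Lambda(p,v)\langle\Lambda p,\psi^2\rangle}\le\sqrt{\cQ_\Lambda(p,v)\,\cQ_F(p,v)} .
\]
This completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:hybrid}}
Fix the types, and let $u_l\sim\Lambda_l(\cdot\mid i_l)$ be independent. We claim that, for every history $\tau_l$,
\begin{equation}\label{eq:claim}
\EE\,\psi_l(\tau_l;u_{l:H})=V_l(\tau_l;i_{l:H}),\qquad\EE\,\psi_l(\tau_l;u_{l:H})^2\le(H-l+1)^2 .
\end{equation}
This is clear for $l=H+1$. For the inductive step, condition on $u_{l+1:H}$. The argument of $\mathrm{Rep}$ in \eqref{eq:psi} is then a fixed function $f_a$ of $y$. By \eqref{eq:rep} and Jensen's inequality,
\begin{align*}
\EE[\psi_l\mid u_{l+1:H}]&=\sum_{a,y}\pi(a\mid\tau_l)M_l(y\mid s_l,a,i_l)f_a(y),\\
\EE[\psi_l^2\mid u_{l+1:H}]&\le\sum_{a,y}\pi(a\mid\tau_l)M_l(y\mid s_l,a,i_l)f_a(y)^2 .
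\end{align*}
By induction, $f_a(y)$ has mean $R_l+V_{l+1}$ and $L^2$ norm at most $1+(H-l)$. Averaging over $u_{l+1:H}$ proves \eqref{eq:claim}.

Now consider a $(\pi,h)$-episode, and condition on the types and on $\tau_{h+1}$. By Assumption \ref{ass}(i), each later signal has law $\Lambda_l(\cdot\mid i_l)$ given everything before it, whichever state is visited. These signals are therefore independent, and \eqref{eq:claim} applies at $l=h+1$. Since $\EE g_l=0$, we get $\EE Y=J_h(\pi,m)$. Each reward has $L^2$ norm at most $2$, so $\|Y\|_2\le2h+(H-h)$.\qed

\section{Proof of the Upper Bounds}\label{app:upper}
\subsection{Proof of Theorem \ref{thm:off}}
An episode that screens throughout is a $(\pi,0)$-episode for every $\pi$. Apply Lemma \ref{lem:hybrid} with $m=m^*$, then \eqref{eq:mom}, and take a union bound over $\Pi$. The suboptimality of a maximizer is at most twice the uniform error.\qed

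\subsection{Proof of Theorem \ref{thm:on}}
\emph{Estimation.} By \eqref{eq:V}, $J_h(\pi,m)$ is affine in each $\vartheta(m_l)$ separately. It is $H$-Lipschitz in each of them for the norm
\[
\|(M,\bar R)\|=\max_{s,a,i}\big(\|M(\cdot\mid s,a,i)\|_1+|\bar R(s,a,i)|\big).
\]
All candidates have norm at most $2$. So $\cM_l$ contains a net of radius $\alpha/(2H^2)$ with at most $(1+8H^2/\alpha)^d$ elements. To estimate $J_h(\pi,m)$, round each component of $m$ to its net, and apply Lemma \ref{lem:hybrid} and \eqref{eq:mom} with accuracy $\alpha/2$. Rounding adds at most $\alpha/2$. The estimates take finitely many values, so the maximum in step 2(a) exists.

Step 1 needs a union bound over $\Pi$ and all $H$ nets. It takes
\[
\widetilde O\big(H^2\alpha^{-2}(Hd+\log|\Pi|)\big)
\]
episodes. In a batch from step 2(b), $(\pi^t,m^t)$ is already fixed and only one component of $m^t$ varies. So $\widetilde O(H^2\alpha^{-2}d)$ episodes suffice for each of the at most $H^2N$ batches. Since $H^2\alpha^{-2}=\widetilde O(H^4d/\epsilon^2)$, the total is as stated. With probability at least $1-\delta$, every estimate used is accurate to $\alpha$. We work on this event.

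\emph{Correctness.} By \eqref{eq:moment}, $m_h^*$ is never deleted. If the algorithm returns $\pi^t$, then for every $\pi\in\Pi$,
\[
J(\pi^t)\ge\hat J_0(\pi^t,m^t)-\epsilon/2-\alpha\ge\hat J_0(\pi,m^*)-\epsilon/2-\alpha\ge J(\pi)-\epsilon .
\]

\emph{Termination.} Define
\[
\ell_{t,h}(\mu)=J_{h-1}(\pi^t,m^t[h\to\mu])-J_h(\pi^t,m^t).
\]
This is affine in $\vartheta(\mu)$ and vanishes at $m_h^*$. It is therefore a linear function of $\vartheta(\mu)-\vartheta(m_h^*)$, which lies in a space of dimension at most $d$. Also $|\ell_{t,h}(\mu)|\le H$.

If iteration $t$ does not return, telescoping gives
\[
\sum_h\ell_{t,h}(m_h^t)=J_0(\pi^t,m^t)-J(\pi^t)\ge\epsilon/2-2\alpha\ge\epsilon/4 .
\]
Hence $\ell_{t,h}(m_h^t)\ge\Delta$ for some $h$. On the other hand, $m_h^t$ survived every earlier iteration. So $|\ell_{j,h}(m_h^t)|\le4\alpha=\Delta/\sqrt{2N}$ for all $j<t$. By Lemma \ref{lem:tri} and \eqref{eq:N}, the same $h$ cannot occur $N$ times. The algorithm thus returns within $H(N-1)+1$ iterations.\qed

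\subsection{Proof of Theorems \ref{thm:main}(a) and \ref{thm:logs}(a)}
We first show that all dominant channels yield the same signal. For a dominant channel $F$, define
\[
n_o=\sum_iF(o\mid i),\qquad\phi_F(o)=F(o\mid\cdot)/n_o,\qquad N_F(z)=\sum_{o:\,\phi_F(o)=z}n_o .
\]
Under type $i$, the event $\phi_F(o)=z$ has probability $N_F(z)z(i)$. Given this event, the law of $o$ does not depend on $i$. So $F$ is a garbling of the channel $i\mapsto\phi_F(o)$.

Let $F'$ be another dominant channel. Lemma \ref{lem:rep} gives $\cQ_F=\cQ_{F'}$. Evaluating both at $(p+t\ind,\ind)$, where $\ind$ is the all-ones vector, we find
\[
\sum_z\frac{N_F(z)-N_{F'}(z)}{\langle z,p\rangle+t}=0\qquad\text{for all }t\ge0 .
\]
Choose $p>0$ so that the finitely many numbers $\langle z,p\rangle$ are distinct. Uniqueness of partial fractions gives $N_F=N_{F'}$. Hence $\Lambda(z\mid i)=N_F(z)z(i)$ is the same for all dominant $F$, and it is less noisy than every channel in $\fF$.

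In an $\fF$-model, the feedback $(o,s')$ is a garbling of $o$. Assumption \ref{ass} therefore holds when $\fF$ is screenable. Theorem \ref{thm:main}(a) now follows from Theorem \ref{thm:on} and \eqref{eq:d}. In Theorem \ref{thm:logs}(a), every logged action yields a signal with law $\Lambda$, which is all that the proof of Theorem \ref{thm:off} uses.\qed

\section{Proof of Theorems \ref{thm:main}(b) and \ref{thm:logs}(b)}
We build a short block of types that contains several secret bits. The principal can read any one of them, but it cannot read them all. The reward will depend on one bit from each of many blocks, and the learner will not know which bits matter.

In both theorems, some channel fails to dominate another. So some channel $F^\sharp$ in $\fF$ has positive capacity. A \emph{transcript} is a sequence of actions and responses. A \emph{round} is a fixed stretch of at most three steps, whose types we denote collectively by $\iota$. An \emph{experiment} is a deterministic strategy for one round, and $\cE$ is the finite set of experiments. Each $e\in\cE$ defines a channel $F_e$ from $\iota$ to the transcript $z$ of the round.

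\begin{lemma}\label{lem:round}
If $\fF$ is not screenable, then there is a round for which no $F_e$ is less noisy than all the others.
\end{lemma}

Next, fix a round, a number $\gamma>0$, and a set $\cW$ of $W$ labels. For each label $w$, fix a finitely supported law $\nu_w$ of a pair $(x,\iota)$. Let $\eta_w(e)$ be the conditional entropy, in bits, of $x$ given the output of $F_e$. Put $\eta_w^*=\min_e\eta_w(e)$.

\begin{lemma}\label{lem:block}
There is $c>0$ such that the following holds for all large $k$. There is a block of $O(k)$ steps, starting with $k$ rounds, and a joint law of its types and of independent uniform bits $(\sigma_w)_{w\in\cW}$, with two properties.
\begin{itemize}
\item[\textup{(i)}] For each $w$, some deterministic strategy recovers $\sigma_w$ from its transcript with error probability at most $\exp(-ck)$.
\item[\textup{(ii)}] For any deterministic strategy, let $e_1,\dots,e_k$ be the experiments that it chooses adaptively. Put
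\[
\beta_w=\EE\big[(-1)^{\sigma_w}\mid\text{transcript}\big],\qquad\cL_w=\Big\{\sum_{t\le k}\big(\eta_w(e_t)-\eta_w^*\big)\ge\gamma k\Big\}.
\]
Then $\EE\big[|\beta_w|\ind_{\cL_w}\big]\le\exp(-ck)$ for every $w$.
\end{itemize}
\end{lemma}

These lemmas are proved in \S\ref{app:round} and \S\ref{app:block}.

\begin{proof}[Proof of Theorem \ref{thm:main}\textup{(b)}]
\emph{One bit is always lost.} Use the round from Lemma \ref{lem:round}, and take $\cW=\cE$. No $F_w$ is less noisy than all the others, so we can choose each $\nu_w$ with $\eta_w(w)>\eta_w^*$. Set $\gamma=\min_w(\eta_w(w)-\eta_w^*)/W$.

On every path, some experiment $w$ is used at least $k/W$ times, and then $\cL_w$ occurs. Hence $\sum_w|\beta_w|\le W-1+\sum_w|\beta_w|\ind_{\cL_w}$. For large $k$, every deterministic strategy therefore satisfies
\begin{equation}\label{eq:loss}
\EE\Big[\frac1W\sum_w|\beta_w|\Big]\le\kappa:=1-\frac1{2W}.
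\end{equation}

\emph{The mechanism.} An episode contains $n$ blocks. The state stores the transcript of the current block and a one-bit register, initially zero. After each block there is one step with a fixed type. At this step the principal's action announces a bit, the bit is added to the register modulo $2$, and the stored transcript is cleared.

A final stage has $O(k)$ steps with a profile that contains $F^\sharp$. Its types spell a codeword for one bit $\sigma^*$. By Lemma \ref{lem:code}, after decreasing $c$, this bit can be decoded through $F^\sharp$ with error at most $\exp(-ck)$. The reward is $1$ if the principal plays $F^\sharp$ throughout this stage and the decoded bit equals the register. All other rewards and all shocks are zero.

Choose $k=O(\log n)$ with $(n+1)\exp(-ck)\le1/20$. There are $\exp(O(k))=n^{O(1)}$ states and $O(n\log n)$ steps. By padding with idle steps, we can fit any large horizon $H$ with $n$ of order $H/\log H$.

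\emph{The populations.} In every population the blocks are independent and distributed as in Lemma \ref{lem:block}. Denote the bits of block $j$ by $\sigma_{j,w}$. Under the null population $P_\varnothing$, the bit $\sigma^*$ is uniform and independent of the blocks. For $\theta\in\cW^n$, the population $P_\theta$ has
\[
\sigma^*=\sigma_{1,\theta_1}\oplus\dots\oplus\sigma_{n,\theta_n}.
\]
Under $P_\theta$, consider the policy that recovers and announces $\sigma_{j,\theta_j}$ in block $j$, and then plays $F^\sharp$. It is deterministic and Markov, and its value is at least $0.95$. Under $P_\varnothing$, the register is independent of $\sigma^*$. A reward requires that the two agree or that decoding fails, so every policy has value at most $0.55$.

\emph{Indistinguishability.} On the hidden variables,
\[
\frac{dP_\theta}{dP_\varnothing}=1+(-1)^{\sigma^*}\prod_{j\le n}(-1)^{\sigma_{j,\theta_j}}.
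\]
Fix a deterministic policy $\pi$. The likelihood ratio of its trajectory is the conditional expectation of this expression under $P_\varnothing$. Under $P_\varnothing$, the blocks and the final stage are independent, and the likelihood of a trajectory factorizes over them. So they remain independent given the trajectory. Writing $P^\pi_\theta$ for the law of the trajectory, we obtain
\begin{equation}\label{eq:tv}
\mathrm{TV}(P_\theta^\pi,P_\varnothing^\pi)\le\frac12\,\EE_\varnothing\prod_{j\le n}|\beta_{j,\theta_j}| ,
\end{equation}
where $\beta_{j,w}$ depends only on the transcript of block $j$.

Average \eqref{eq:tv} over uniform $\theta$. Given the earlier blocks, $\pi$ is a deterministic strategy in block $j$, so \eqref{eq:loss} applies to each block in turn. This gives
\[
\EE_\theta\,\mathrm{TV}(P_\theta^\pi,P_\varnothing^\pi)\le\frac12\,\EE_\varnothing\prod_{j\le n}\Big(\frac1W\sum_w|\beta_{j,w}|\Big)\le\frac{\kappa^n}2 .
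\]

Now run a learner for $K$ episodes, and run its output for one more. Condition on all internal randomness, so that each episode uses a deterministic policy chosen from the earlier data. Couple the runs under $P_\theta$ and $P_\varnothing$ episode by episode. Their total variation distance is at most the sum of the one-episode distances, in expectation under $P_\varnothing$. Its average over $\theta$ is thus at most $(K+1)\kappa^n/2$.

The average value of the output is therefore at most $0.55+(K+1)\kappa^n/2$. If $(K+1)\kappa^n\le0.3$, the expected suboptimality is at least $1/4$ for some $\theta$. Since $n$ has order $H/\log H$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logs}\textup{(b)}]
Let $a$ be a non-dominant action with $\rho(a)>0$. Use one-step rounds and a single label, with $\eta(a)>\eta^*$. Set $\gamma=\rho(a)(\eta(a)-\eta^*)/2$. Under the logging policy, $\PP(\cL)\to1$ by the law of large numbers. Conditioning on the logged actions and applying Lemma \ref{lem:block}(ii) gives $\EE|\beta|\le1/2$ for large $k$.

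Use the mechanism above with the two populations $\sigma^*=\theta\oplus\sigma_1\oplus\dots\oplus\sigma_n$, for $\theta\in\{0,1\}$. As in \eqref{eq:tv}, their logs are within total variation $K2^{-n}$ of each other. Each population admits a deterministic Markov policy of value at least $0.95$. Their equal mixture is $P_\varnothing$, so the two values of any policy average at most $0.55$. The expected suboptimality is thus at least $0.4-K2^{-n}$ for one of them.

For the last claim, let $\rho_0=\min_a\rho(a)>0$. A triple $(s_h,a_h,o_h)$ specifies a register value and a transcript of $O(k)$ steps. Let $q$ be the probability of those responses when those actions are forced. Any policy reaches the triple with probability at most $q$. In the log, the register depends only on earlier actions, and takes each reachable value with probability at least $\rho_0$. So the log reaches a reachable triple with probability at least $\rho_0^{O(k)}q=H^{-O(1)}q$.
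\end{proof}

\subsection{Proof of Lemma \ref{lem:round}}\label{app:round}
If some profile has no channel that is less noisy than all the channels of that profile, take one step with this profile as the round.

Otherwise, each profile has a greatest channel. If these were all mutually less noisy, $\fF$ would be screenable by transitivity. So there are two profiles whose greatest channels satisfy $F^-\not\succeq F^+$. Fix a law of $(x,i)$ under which $F^+$ carries strictly more information about $x$ than $F^-$ does.

Use a round of three steps. The first step has a fixed type and a fixed profile. The action at this step decides in which order the two profiles appear in the next two steps.

Take any experiment $e$; it fixes the order. Place $i$ at the step where $e$ meets the profile of $F^-$, and place a fixed type at the other step. The action at the step carrying $i$ is independent of $(x,i)$, and the other responses add no information. So $e$ learns no more about $x$ than $F^-$ does. The experiment that chooses the opposite order and plays $F^+$ learns strictly more.\qed

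\subsection{Proof of Lemma \ref{lem:block}}\label{app:block}
\emph{Construction.} Independently for $t\in[k]$, draw a uniform label $w_t$ and then $(x_t,\iota_t)\sim\nu_{w_t}$. Round $t$ has types $\iota_t$. The labels are disclosed only after the last round, so the principal cannot match its experiment to the label.

Let $X_w$ be the string that has $x_t$ at the positions with $w_t=w$ and blanks elsewhere. Encode it injectively in $O(k)$ bits. Put
\[
D=\frac{\gamma k}{5W},\qquad l_w=\Big\lceil\frac{k\eta_w^*}W+2D\Big\rceil .
\]
Draw independent uniform Toeplitz matrices $B_w$ over $\FF_2$ with $l_w+1$ rows. Each is described by $O(k)$ bits, and $B_wx$ is uniform for every fixed $x\ne0$. Write $B_wx=(c_w(x),b_w(x))$, where $b_w(x)$ is the last bit. Draw the bits $\sigma_w$ independently of everything else, and form the message
\[
\mathsf m=\Big(w_{1:k},\ \big(B_w,\ c_w(X_w),\ b_w(X_w)\oplus\sigma_w\big)_{w\in\cW}\Big).
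\]
It has $O(k)$ bits. The block ends with $O(k)$ steps whose profile contains $F^\sharp$ and whose types spell a codeword for $\mathsf m$. By Lemma \ref{lem:code}, the decoding error through $F^\sharp$ is $\exp(-\Omega(k))$.

\emph{Residual uncertainty.} Fix a deterministic strategy and let $Z=(w_t,e_t,z_t)_{t\le k}$. Each $e_t$ is a function of earlier transcripts, so the joint probability of $(Z,x_{1:k})$ factorizes over $t$. Given $Z$, the $x_t$ are therefore independent. The law of $x_t$ is the posterior of $x$ under $\nu_{w_t}$ after seeing $z_t$ through $F_{e_t}$. In particular, the strings $X_w$ are independent given $Z$.

Let $q_w$ be the law of $X_w$ given $Z$, and put $L_w=-\log_2q_w(X_w)$. This is a sum of $k$ terms, one per round, each bounded almost surely by a constant. The triple $(w_t,x_t,\iota_t)$ is independent of the earlier rounds, and hence of $e_t$. So the $t$th term has conditional mean $\eta_w(e_t)/W$ given the earlier rounds. Azuma's inequality yields
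\begin{equation}\label{eq:azuma}
\PP\Big(\Big|L_w-\frac1W\sum_t\eta_w(e_t)\Big|>D\Big)\le\exp(-\Omega(k)),
\end{equation}
uniformly over strategies.

\emph{Proof of (i).} Use a minimizer of $\eta_w$ in every round. Then play $F^\sharp$ and decode $\mathsf m$, which reveals $Z$. List the strings $x$ with $q_w(x)\ge2^{-(l_w-D)}$. There are at most $2^{l_w-D}$ of them. By \eqref{eq:azuma}, the list contains $X_w$ except with probability $\exp(-\Omega(k))$.

The matrix $B_w$ is independent of $(Z,X_w)$. So each other listed string has $c_w(x)=c_w(X_w)$ with probability $2^{-l_w}$. Except with a further probability $2^{-D}$, the principal thus identifies $X_w$. It computes $b_w(X_w)$ and recovers $\sigma_w$.

\emph{Proof of (ii).} Reveal $(Z,\mathsf m)$ to the principal. The event $\cL_w$ is determined by the transcript, so by Jensen's inequality this can only increase $\EE[|\beta_w|\ind_{\cL_w}]$. The responses to the codeword now add nothing. Neither do the parts of $\mathsf m$ that belong to other labels, by independence given $Z$. Since $\sigma_w$ is uniform, its posterior bias has absolute value
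\[
\tilde\beta=\big|\EE\big[(-1)^{b_w(X_w)}\mid Z,B_w,c_w(X_w)\big]\big|.
\]

Fix $Z$ and split $q_w=q'+q''$, where $q'$ keeps the strings of probability at most $2^{-(l_w+2D-1)}$. By Cauchy--Schwarz over the $2^{l_w}$ values of $c_w$,
\begin{align*}
\EE[\tilde\beta\mid Z]&\le\|q''\|_1+\EE_{B_w}\sum_{v\in\FF_2^{l_w}}\Big|\sum_{x:\,c_w(x)=v}q'(x)(-1)^{b_w(x)}\Big|\\
&\le\|q''\|_1+\Big(2^{l_w}\sum_{x,x'}q'(x)q'(x')\,\EE_{B_w}\big[\ind\{c_w(x-x')=0\}(-1)^{b_w(x-x')}\big]\Big)^{1/2}.
\end{align*}
The terms with $x\ne x'$ vanish, because $B_w(x-x')$ is uniform. The diagonal terms sum to at most $2^{-(l_w+2D-1)}$. Hence $\EE[\tilde\beta\mid Z]\le\|q''\|_1+2^{1/2-D}$.

On $\cL_w$, we have
\[
l_w+2D-1\le\frac{k\eta_w^*}W+4D\le\frac1W\sum_t\eta_w(e_t)-D .
\]
By \eqref{eq:azuma}, $\EE[\|q''\|_1\ind_{\cL_w}]=\PP(\cL_w,\ L_w<l_w+2D-1)\le\exp(-\Omega(k))$. This proves (ii).\qed

\section{Proof of Proposition \ref{prop:label}}
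\emph{Construction.} Fix a prime $p\in(n,2n]$, and index the models by $\theta\in\{0,1\}^n$. Action $1$ reads $\iota_h\in\FF_p^2$, and action $0$ returns a blank. In each episode, draw elements $t$, $w_{jb}$, $c_{jb}$ and $v_j$ of $\FF_p$, for $j\in[n]$ and $b\in\{0,1\}$. They are uniform subject to
\[
\sum_jv_j=0,\qquad c_{j0}+c_{j1}=t\quad\text{for all }j .
\]
The state consists of a constant number of registers in $\FF_p$.

The first $2n$ steps are indexed by the pairs $(j,b)$ in order. At step $(j,b)$, we set $\iota=(w_{jb}+v_j,\,c_{jb})$ and $\xi=0$. One register sums the first coordinates that are read, and another remembers the last second coordinate. If both steps with the same $j$ are read, the state raises a flag and stores $\hat t=c_{j0}+c_{j1}=t$. If this never happens, $\hat t=0$.

Next come three steps for each $j$, all with $\iota=0$. In the first, $\xi=0$ and the action declares a bit $b_j$. In the other two, indexed by $b\in\{0,1\}$, the map $G$ sets a display register to $\hat t\,\ind\{b\ne\theta_j\}$. The noise $\xi$ adds $w_{jb}-t\,\ind\{b\ne\theta_j\}$ to this register. The principal thus sees
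\[
x_{jb}=w_{jb}-(t-\hat t)\,\ind\{b\ne\theta_j\}.
\]
The declared value $x_{jb_j}$ is subtracted from the sum at the step after it is displayed. The last step pays $1$ if the flag is down and the resulting sum is zero. The policy that reads exactly the steps $(j,\theta_j)$ and declares $\theta$ has value $1$.

\emph{What the learner sees.} The first $2n$ steps do not involve $\theta$. Given their transcript, there are three cases for the law of $x=(x_{jb})$.
\begin{itemize}
\item Some $j$ was read twice. Then $x=w$, whose conditional law does not involve $\theta$.
\item No $j$ was read twice, and some $j$ was not read. Any $n-1$ of the $v_j$ are independent and uniform, so the transcript is independent of $(w,t)$. Hence $x$ is uniform.
\item Exactly the steps $(j,a_j)$ were read, for some $a\in\{0,1\}^n$. Then $t$ is still uniform. Independently, $w$ is uniform subject to the known value of $\sum_jw_{ja_j}$. Moreover,
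\[
\sum_jx_{ja_j}=\sum_jw_{ja_j}-t\cdot\#\{j:a_j\ne\theta_j\}.
\]
If $a\ne\theta$, the count is nonzero modulo $p$. So $x$ is again uniform.
\end{itemize}

Define a reference process that follows these laws, with $x$ uniform in the third case for every $a$. It does not depend on $\theta$. It agrees with model $\theta$ until an episode reads exactly the pattern $\theta$. In the reference process every policy has value at most $1/p\le1/3$, because $x_{nb_n}$ is uniform given the past whenever the flag is down.

Run the learner for $K$ episodes and its output for one more. For uniform $\theta$, the reference run reads the pattern $\theta$ with probability at most $(K+1)2^{-n}\le1/6$. So the average value of the output is at most $1/2$.\qed

\section{Auxiliary Lemmas}
The first lemma is a form of the elliptical potential argument.

\begin{lemma}\label{lem:tri}
Let $x_1,\dots,x_N,y_1,\dots,y_N\in\RR^d$ satisfy $|\langle x_j,y_t\rangle|\le H$ for all $j,t$. Suppose that $\langle x_t,y_t\rangle\ge\Delta>0$ for all $t$, and that $|\langle x_j,y_t\rangle|\le\Delta/\sqrt{2N}$ for $j<t$. Then $2^N\le(1+2NdH^2/\Delta^2)^d$.
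\end{lemma}
\begin{proof}
By projecting and decreasing $d$, assume that the $x_j$ span $\RR^d$. Choose among them a basis of maximal volume. Write the $x_j$ in this basis and the $y_t$ in the dual basis. Then $\|x_j\|_\infty\le1$ by Cramer's rule, and $\|y_t\|_\infty\le H$.

Put $\lambda=\Delta^2/(2dH^2)$ and $\Sigma_t=\lambda I_d+\sum_{j<t}x_jx_j^\top$. The hypotheses give $y_t^\top\Sigma_ty_t\le\Delta^2$. So $x_t^\top\Sigma_t^{-1}x_t\ge1$ by Cauchy--Schwarz, and $\det\Sigma_{t+1}\ge2\det\Sigma_t$. Bounding the determinant through the trace yields $2^N\lambda^d\le\det\Sigma_{N+1}\le(\lambda+N)^d$.
\end{proof}

\begin{lemma}[Channel coding, {\cite[\S5.6]{gallager}}]\label{lem:code}
For every finite channel of positive capacity, there are $c,C>0$ such that the following holds for all large $L$. Messages of $L$ bits can be sent in at most $CL$ uses of the channel, with maximal error probability at most $\exp(-cL)$.
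\end{lemma}

\end{document}
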